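# The Oracle Complexity of Max-Max-Min Optimization for Density-Ratio Based Off-Policy Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy policy gradient with density-ratio learning leads to a max-max-min problem. It is non-concave in the policy parameter, and its inner problem is strongly-concave-strongly-convex with condition numbers $\kappa_\zeta,\kappa_\xi$. We determine the worst-case number of first-order queries needed to find an $\varepsilon$-stationary point of its value function. The result covers smooth unconstrained problems of any dimension with bounded initial gap and inner error, for $\kappa_\zeta,\kappa_\xi\ge15$ and small $\varepsilon$.

With $K=\sqrt{\kappa_\zeta\kappa_\xi}$ and $\kappa_{\min}=\min\{\kappa_\zeta,\kappa_\xi\}$, the complexity is $\kappa_{\min}K\varepsilon^{-2}$ for exact gradients, up to logarithms. It is $\kappa_{\min}K^2\varepsilon^{-4}$ under bounded variance, $K^3\varepsilon^{-3}$ if mean-squared smoothness also holds, and $\sqrt nK^2\varepsilon^{-2}$ for large mean-squared smooth sums of $n$ terms. The lower bounds hold for all randomized algorithms. For equal condition numbers the exact-gradient rate is $\kappa^2$, compared with $\sqrt\kappa$ for max-min problems.

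## 1 Introduction

Building on [2, 3], Huang and Jiang [1] study off-policy policy optimization through the problem $\max_\theta\max_\zeta\min_\xi\mathcal L^D$, where

$$
\begin{aligned}
\mathcal L^D(\theta,\zeta,\xi)={}&(1-\gamma)\mathbb E_{\nu_D}[Q_\xi(s_0,\pi_\theta)]+\mathbb E_{d^D}\big[w_\zeta(s,a)\big(r+\gamma Q_\xi(s',\pi_\theta)-Q_\xi(s,a)\big)\big]\\
&+\tfrac{\lambda_Q}2\mathbb E_{d^D}[Q_\xi^2(s,a)]-\tfrac{\lambda_w}2\mathbb E_{d^D}[w_\zeta^2(s,a)].
\end{aligned}\tag{1}
$$

Here $\pi_\theta$ is a policy, $w_\zeta$ models its density ratio, and $Q_\xi$ models its value function. The distributions $\nu_D$ and $d^D$ are the empirical laws of initial states and transitions.

They bound the true policy gradient by $\varepsilon+\varepsilon_{data}+\varepsilon_{func}+\varepsilon_{reg}$. The last three terms depend on the data, the function classes and the regularizers. The optimizer controls only the first, through the following criterion.

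**Definition 1.1 (Stationary point).** A random $\hat\theta$ is $\varepsilon$-stationary if $\mathbb E\|\nabla_\theta\max_\zeta\min_\xi\mathcal L^D(\hat\theta,\zeta,\xi)\|\le\varepsilon$.

The faster strategy of [1] merges $\theta$ with $\zeta$ and calls a max-min solver at accuracy $\varepsilon/((\kappa_\zeta+1)(\kappa_\xi+1))$. This gives $O(\varepsilon^{-3})$ queries, multiplied by a high power of the condition numbers. That power matters, because reducing $\varepsilon_{reg}$ requires weaker regularization and hence worse conditioning.

We find the best possible power. The table shows the case $\kappa_\zeta=\kappa_\xi=\kappa\ge15$ with small $\varepsilon$, omitting logarithms and the other parameters. The middle column substitutes $\varepsilon/\kappa^2$ into the best max-min rates.

| Oracle | Max-min (known) | Reduction of [1] | Max-max-min (tight, this paper) |
|---|---|---|---|
| Exact | $\kappa^{1/2}\varepsilon^{-2}$ | $\kappa^{9/2}\varepsilon^{-2}$ | $\kappa^2\varepsilon^{-2}$ |
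| Bounded variance | $\kappa\varepsilon^{-4}$ | $\kappa^9\varepsilon^{-4}$ | $\kappa^3\varepsilon^{-4}$ |
| Also mean-squared smooth | $\kappa^{3/2}\varepsilon^{-3}$ | $\kappa^{15/2}\varepsilon^{-3}$ | $\kappa^3\varepsilon^{-3}$ |
| Finite sum, large $n$ | $\sqrt n\,\kappa\varepsilon^{-2}$ | $\sqrt n\,\kappa^5\varepsilon^{-2}$ | $\sqrt n\,\kappa^2\varepsilon^{-2}$ |

Thus the guarantee of [1] can be improved substantially, but not to the max-min rate.

**Paper Outline.** Section 2 states the result for unequal condition numbers. The rates are symmetric in $\kappa_\zeta$ and $\kappa_\xi$, although $\zeta$ cooperates with $\theta$ and $\xi$ opposes it. Section 3 gives the lower bounds. Section 4 gives a matching algorithm, which merges $\theta$ with the better-conditioned inner player even when that player is the opponent.

Our results concern Definition 1.1 under first-order access. On bounded parameter sets, the hard instances have the form (1) with nonlinear function classes. We prove no lower bound for linear classes or for the three bias terms.

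### 1.1 Related works

The closest results concern non-convex-strongly-concave problems with two blocks.

- The exact-gradient rate $\sqrt\kappa\varepsilon^{-2}$ is established in [4, 5, 6].
- Wu et al. [7] prove that this rate and the bounded-variance rate $\kappa\varepsilon^{-4}$ are tight, up to logarithms, for all randomized algorithms.
- Under mean-squared smoothness, [8, 9] prove the lower bound $\kappa^{3/2}\varepsilon^{-3}$ for zero-respecting algorithms. A matching method is discussed in [9].
- The finite-sum rate is $\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}\varepsilon^{-2}$ [10, 11].

The inner problem alone has complexity $K$, up to logarithms [12, 13]. Lower bounds for bilevel optimization [14] use separate upper and lower objectives, whereas here one function governs all three blocks. We know of no earlier tight bound for the three-block problem.

Our constructions use several earlier ideas. Non-convex chains come from [15], and noise that conceals the next link comes from [16]. Inserting linear chains between non-convex stages is due to [5, 6]. The stochastic instances adapt the quadratic lifting of [8, 17] and assign links to random components, as in [11]. Lemma A.3 uses rotational invariance in the manner of [18]. The algorithm combines proximal reduction and final refinement, as in [4, 7], with recursive gradient estimates [19].

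## 2 Preliminary

### 2.1 The Optimization Problem

We reverse signs and write $f=-\mathcal L^D$, $v=(\theta,\zeta,\xi)$ and

$$\Phi(\theta)=\min_{\zeta\in Z}\max_{\xi\in\Xi}f(\theta,\zeta,\xi).$$

The parameter $\theta$ ranges over a Euclidean space. So do $\zeta$ and $\xi$, unless we say that $Z$ and $\Xi$ are general closed convex sets. Norms are Euclidean or operator norms.

### 2.2 Assumptions and Definitions

The first two assumptions correspond to Assumptions A(c) and C of [1].

**Assumption A (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption B (Strongly-Convex-Strongly-Concave).** $f$ is $\mu_\zeta$-strongly convex in $\zeta$ and $\mu_\xi$-strongly concave in $\xi$.

**Assumption C (Initialization).** $\Phi(0)-\inf\Phi\le\Delta$, and the inner saddle point $(\zeta^\circ,\xi^\circ)$ at $\theta=0$ satisfies $\mu_\zeta\|\zeta^\circ\|^2+\mu_\xi\|\xi^\circ\|^2\le\Delta$.

Some control of the inner initialization is necessary even with two blocks [7]. Put $\kappa_\zeta=L/\mu_\zeta$ and $\kappa_\xi=L/\mu_\xi$, and let $\kappa_{\min},\kappa_{\max}$ be their minimum and maximum. With $\mu=\min\{\mu_\zeta,\mu_\xi\}$ and $K=\sqrt{\kappa_\zeta\kappa_\xi}$, we have

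$$\mu K^2=L\kappa_{\min}.$$

**Definition 2.1 (Oracles).** Let $f=\frac1n\sum_{j=1}^nf_j$. A query $(j,v)$ returns $f_j(v)$ and $\nabla f_j(v)$. With $j$ uniform, consider the conditions

$$\mathbb E_j\|\nabla f_j(v)-\nabla f(v)\|^2\le\sigma^2,\tag{2}$$

$$\mathbb E_j\|\nabla f_j(v)-\nabla f_j(v')\|^2\le\bar L^2\|v-v'\|^2,\tag{3}$$

where $\sigma>0$ and $\bar L\ge L$. We study four models.

- **(E)** $n=1$.
- **(V)** $n$ is arbitrary and (2) holds.
- **(M)** $n$ is arbitrary and both (2) and (3) hold.
- **(F)** $n\ge(\bar L/\mu)^2$ is fixed and (3) holds.

An algorithm knows the parameters and dimensions. It may choose indices and points adaptively and at random, with no span or norm restriction.

### 2.3 Main goal of the analyses

Let $N^*(\varepsilon)$ be the least query budget with which some algorithm achieves $\mathbb E\|\nabla\Phi(\hat\theta)\|\le\varepsilon$ on every instance of the given model that satisfies Assumptions A–C, in every dimension.

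**Theorem 2.2 (Complexity).** Let $\kappa_{\min}\ge15$. For all $\varepsilon$ below a threshold that depends on the other parameters,

$$
N^*_{\rm E}=\tilde\Theta\Big(\frac{\kappa_{\min}KL\Delta}{\varepsilon^2}\Big),\qquad
N^*_{\rm V}=\Theta\Big(\frac{\kappa_{\min}K^2L\Delta\sigma^2}{\varepsilon^4}\Big),
$$

$$
N^*_{\rm M}=\Theta\Big(\frac{K^3\bar L\Delta\sigma}{\varepsilon^3}\Big),\qquad
N^*_{\rm F}=\Theta\Big(\frac{\sqrt nK^2\bar L\Delta}{\varepsilon^2}\Big).
$$

The implied constants are absolute, and $\tilde\Theta$ hides a factor $\log^4\kappa_{\max}$.

This follows from Theorems 3.1, 3.2 and 4.2.

## 3 Lower Bounds: Hiding a Chain in the Inner Saddle Point

In this section, $c$ and $C$ are positive absolute constants.

**Theorem 3.1 (Exact Gradients).** If $\kappa_{\min}\ge15$ and $\varepsilon^2\le c\kappa_{\min}L\Delta$, then
$$N^*_{\rm E}\ge c\kappa_{\min}KL\Delta/\varepsilon^2.$$

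After rescaling, the sum and difference of the inner variables act as a primal variable and a Lagrange multiplier. Together they solve a linear system whose right-hand side is linear in $\theta$. This lets $\Phi$ contain a non-convex chain with about $\kappa_{\min}L\Delta/\varepsilon^2$ stages. The skew part of the system then separates consecutive stages by about $K$ unknown rotations, which must be crossed one query at a time.

**Theorem 3.2 (Sampled Gradients).** Let $\kappa_{\min}\ge15$, $n\ge1$, $\bar L\in[L,\infty]$ and $\lambda_n=\min\{\mu,\bar L/\sqrt n\}$. Suppose $\varepsilon^2\le c\lambda_nK^2\Delta$. There is a family of $n$-term instances satisfying Assumptions A–C, condition (3), and condition (2) with $\sigma^2=Cn\varepsilon^2/K^2$, on which every algorithm needs at least
$$c\,n\lambda_nK^2\Delta/\varepsilon^2$$
queries to guarantee an $\varepsilon$-stationary point.

For (F) we have $\lambda_n=\bar L/\sqrt n$, which gives the bound in Theorem 2.2. For (V) and (M), choose $n=\lfloor K^2\sigma^2/(C\varepsilon^2)\rfloor$. In (V), take $\bar L=\infty$, so that $\lambda_n=\mu$. In (M), $\lambda_n=\bar L/\sqrt n$ for small $\varepsilon$. This is of order $\varepsilon$, so the accuracy condition holds for small $\varepsilon$ as well.

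Both proofs are in Appendix B. The algebraic form of (1) does not exclude these instances.

**Proposition 3.3 (Realization).** Fix $\gamma\in(0,1)$, $\lambda_w,\lambda_Q>0$, and closed balls for $\theta,\zeta,\xi$. For each instance in Theorems 3.1 and 3.2, there are a finite MDP, a dataset split into $n$ equal batches, and smooth classes $\pi_\theta,w_\zeta,Q_\xi$ with the following property. On these balls, objective (1) evaluated on batch $j$ equals $-f_j-\lambda_w/4$.

The proof is in Appendix D. If the balls for $\zeta$ and $\xi$ contain the inner saddle points, the value function is unchanged. The lower bounds therefore apply to methods that access (1) through its values and gradients on these batches.

## 4 Optimal Strategy: Merging the Policy with the Better-Conditioned Player

Let $\rho=6L\kappa_{\min}$. Set $\omega=1$ if $\kappa_\zeta\le\kappa_\xi$, and $\omega=-1$ otherwise. For a center $c$ in the policy space, define

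$$f^c(v)=f(v)+\omega\frac\rho2\|\theta-c\|^2,\qquad \|v\|_W^2=\rho\|\theta\|^2+\mu_\zeta\|\zeta\|^2+\mu_\xi\|\xi\|^2.$$

For $\omega=1$ we minimize $f^c$ over $(\theta,\zeta)$ and maximize over $\xi$. For $\omega=-1$ we minimize over $\zeta$ and maximize over $(\theta,\xi)$. In both cases there is a unique saddle point $v(c)$ (Lemma C.1).

**Algorithm 1**

1. Set $c_0=0$, $v_{-1}=0$ and $T=\lceil112\rho\Delta/\varepsilon^2\rceil$.
2. For $t=0,\dots,T-1$:
   - Starting from $v_{t-1}$, compute an approximation $v_t=(\theta_t,\zeta_t,\xi_t)$ of $v(c_t)$.
   - Set $g_t=\omega\rho(c_t-\theta_t)$ and $c_{t+1}=c_t-g_t/(6\rho)$.
3. Draw $\hat t$ uniformly from $\{0,\dots,T-1\}$. Refine $v_{\hat t}$ to $\hat v$ with $\mathbb E\|\hat v-v(c_{\hat t})\|_W^2\le\rho\varepsilon^2/(4L\kappa_{\max})^2$.
4. Output the policy block $\hat\theta$ of $\hat v$.

When $\omega=-1$, the subproblem looks for a worse policy near $c_t$, and the update moves away from it.

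### 4.1 Algorithm Analysis

As in Definition 4.1 of [1], we isolate what the inner solver must deliver.

**Definition 4.1 (Admissible Inner Solver).** Let
$$\mathcal E=\sum_{t<T}\mathbb E\|v_t-v(c_t)\|_W^2,\qquad\mathcal R=\sum_{t<T}\mathbb E\|v_{t-1}-v(c_t)\|_W^2.$$
The inner solver is admissible if $\mathcal E\le\mathcal R/10+\Delta$.

**Theorem 4.2.** Suppose Assumptions A–C hold and $\varepsilon^2\le L\Delta$. With the inner solvers of Appendix C, Algorithm 1 returns an $\varepsilon$-stationary point. Up to an absolute constant, its number of queries is at most

- (E): $\kappa_{\min}KL\Delta\varepsilon^{-2}\log^4(2\kappa_{\max})$;
- (V): $\kappa_{\min}K^2L\Delta\sigma^2\varepsilon^{-4}+R(\kappa_{\max})$;
- (M): $K^3\bar L\Delta\sigma\varepsilon^{-3}+R(\bar L/\mu)$;
- (F): $\sqrt nK^2\bar L\Delta\varepsilon^{-2}+n\log(2\kappa_{\max})$.

Here $R(a)=a^2\kappa_{\min}L\Delta\varepsilon^{-2}+\kappa_{\max}^3(1+\sigma^2\varepsilon^{-2})$. The last three bounds also hold for closed convex sets $Z,\Xi$ containing the origin.

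## 5 Conclusion

Under the smoothness and curvature assumptions used for density-ratio based policy optimization, we determined the small-$\varepsilon$ dependence on both condition numbers in four first-order models. With equal condition numbers, the third block costs a factor $\kappa^{3/2}$ over max-min optimization in models (E), (V) and (M), up to logarithms, and a factor $\kappa$ in model (F). Three questions remain: the logarithms in (E), finite sums with $1<n<(\bar L/\mu)^2$, and whether linear function classes admit faster rates.

## A Useful Lemmas

### A.1 A non-convex chain

On $\mathbb R^d$, let $H(x)=\sqrt{1+\|x\|^2}$. Let $b(x)\in[0,1]$ be a fixed smooth non-increasing function of $\|x\|^2$, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$. The gradients and Hessians of $H$ and $b$ are bounded independently of $d$.

Given unit vectors $e_1,\dots,e_T$, define, for $x\in(\mathbb R^d)^T$,

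$$b_0=1,\qquad b_i=b(x_i-e_i),\qquad D_i(x_i)=H(x_i-e_i)-H(x_i)-1\in[-2,0],$$

$$G(x)=\sum_{i=1}^T\big[H(x_i)+b_{i-1}D_i(x_i)\big].$$

**Lemma A.1.** We have $G(0)\le T$ and $G\ge-T$, and $\|\nabla^2G\|$ is bounded by an absolute constant. If $\|x_T-e_T\|>1/2$, then $\|\nabla_{x_i}G(x)\|\ge1/5$ for some $i$.

*Proof.* The value bounds are immediate. Each summand has bounded Hessian and involves at most two consecutive blocks, which gives the Hessian bound.

For the last claim, take the first $i$ with $b_i<1$. Then $b_{i-1}=1$, $\|x_i-e_i\|>1/4$, and
$$\nabla_{x_i}G=\nabla H(x_i-e_i)+D_{i+1}(x_{i+1})\nabla b(x_i-e_i),$$
where the second term is absent if $i=T$. Both terms are non-negative multiples of $x_i-e_i$. The first has norm at least $1/\sqrt{17}>1/5$. ∎

### A.2 A delay line

Given orthogonal matrices $R_1,\dots,R_{3k-1}$, define $S$ on $(\mathbb R^d)^{3k}$ by
$$(Su)_l=R_l^\top u_{l+1}-R_{l-1}u_{l-1},$$
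omitting terms outside the index range. Then $S^\top=-S$ and $\|S\|\le2$. Assume $R_l=I$ unless $k<l\le2k$, and put $U=R_{2k}\cdots R_{k+1}$.

**Lemma A.2.** There are $\alpha,\beta\in\mathbb R^{3k}$, depending only on $k$, with $\|\alpha\|\le42$ and $\|\beta\|\le\sqrt2$, such that for every $x\in\mathbb R^d$ the solution of $(I+kS)u=(\alpha_lx)_l$ satisfies $\sum_l\beta_lu_l=Ux$.

*Proof.* Set $a_{3k+1}=0$, $a_{3k}=1$ and $a_{l-1}=a_{l+1}+a_l/k$ for $l=3k,\dots,1$. Then $0\le a_l\le(1+1/k)^{3k}<21$, and $a_l\ge1$ whenever $3k-l$ is even.

Let $r_l=\min\{l/k,1\}$ and $\phi_l=r_la_l/\sqrt k$, so that $\phi_0=\phi_{3k+1}=0$. Define
$$\alpha_l=\phi_l+k(\phi_{l+1}-\phi_{l-1})=\sqrt k\,\big[(r_{l+1}-r_l)a_{l+1}+(r_l-r_{l-1})a_{l-1}\big].$$
The second equality uses the recursion. Hence $|\alpha_l|\le42/\sqrt k$, and $\alpha_l=0$ for $l>k$.

Substitution shows that the solution is $u_l=\phi_lR_{l-1}\cdots R_1x$. This equals $\phi_lUx$ for $l>2k$. Take $\beta_l=\phi_l/\sum_{l'>2k}\phi_{l'}^2$ for $l>2k$, and $\beta_l=0$ otherwise. The denominator is at least $1/2$, so $\|\beta\|\le\sqrt2$. ∎

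### A.3 Following a product of random rotations

Let $O_1,\dots,O_J$ be independent Haar orthogonal matrices in dimension $d>6J$. Fix a unit vector $p_0$ and put $p_j=O_jp_{j-1}$.

A deterministic player acts in rounds. In each round it chooses, for every $j$, three vectors to be multiplied by $O_j$ and three to be multiplied by $O_j^\top$. It then receives all the products. Let $\mathcal F_t$ be generated by the first $t$ rounds, and let $P_{\mathcal S}$ denote orthogonal projection onto $\mathcal S$.

**Lemma A.3.** Let $\delta=\sqrt{6J/(d-6J)}$. If $0\le t<j\le J$ and $\mathcal S$ is an $\mathcal F_t$-measurable subspace of dimension at most $6J$, then $\mathbb E\|P_{\mathcal S}p_j\|\le(2t+1)\delta$.

*Proof.* Let $\mathcal K$ be spanned by the inputs to $O_j$ and the outputs of $O_j^\top$ in the first $t$ rounds. Then $\dim\mathcal K\le6t$, and $O_j$ is known on $\mathcal K$.

Given $\mathcal F_t$, the matrices are independent, and $O_j$ is a uniformly random isometry from $\mathcal K^\perp$ to $(O_j\mathcal K)^\perp$. To see this, reveal the products one at a time. Each input is determined by the past, and each answer fixes at most one further direction of one matrix. By Haar invariance, the rest of that matrix stays uniform.

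The vector $p_{j-1}$ depends only on the other matrices. Given these and $\mathcal F_t$, the vector $O_jP_{\mathcal K^\perp}p_{j-1}$ is uniform on a sphere of radius at most one, in a space of dimension at least $d-6J$. Its projection on $\mathcal S$ has mean square at most $\delta^2$. Therefore
$$\mathbb E\|P_{\mathcal S}p_j\|\le\delta+\mathbb E\|P_{\mathcal K}p_{j-1}\|.$$
This proves the case $t=0$.

For $t\ge1$, define $\mathcal K'\subseteq\mathcal K$ by omitting the outputs of $O_j^\top$ in round $t$. This subspace is $\mathcal F_{t-1}$-measurable, so induction gives $\mathbb E\|P_{\mathcal K'}p_{j-1}\|\le(2t-1)\delta$.

Now condition on $\mathcal F_{t-1}$, the other matrices, and the round-$t$ outputs of $O_j$. The subspace $\mathcal K''=\mathcal K\cap\mathcal K'^\perp$ has dimension at most three, and its law is invariant under orthogonal maps of $\mathcal K'^\perp$. Thus $\mathbb E\|P_{\mathcal K''}p_{j-1}\|\le\delta$. Adding the three bounds proves the claim. ∎

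## B Missing Proofs in Section 3

Put $\rho_0=L\kappa_{\min}/200^2$. Since $\max\{\mu_\zeta,\mu_\xi\}=L/\kappa_{\min}$, we have

$$\max\{\mu_\zeta,\mu_\xi\}\le L/15,\qquad\sqrt{\rho_0\max\{\mu_\zeta,\mu_\xi\}}=L/200.\tag{4}$$

In each proof we construct a random instance on which every deterministic algorithm with too few queries has $\|\nabla\Phi(\hat\theta)\|\ge3\varepsilon$ with probability at least $1/2$. Averaging over the seed of a randomized algorithm then gives a fixed instance with $\mathbb E\|\nabla\Phi(\hat\theta)\|>\varepsilon$.

### B.1 Proof of Theorem 3.1

**Construction.** Let $k=\lfloor K/15\rfloor\ge1$ and $J=(T-1)k$, with $T$ chosen below. Take $T-1$ delay lines. The non-identity matrices of line $i$ are $O_{(i-1)k+1},\dots,O_{ik}$ from Lemma A.3, and their product is $U_i$. Put $e_i=p_{(i-1)k}$, so that $U_ie_i=e_{i+1}$.

The inner space consists of $T$ copy blocks $\mathbb R^d$ and the $T-1$ lines. Define three linear maps.

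- $\mathbf A$ is the identity on the copy blocks and $I+kS$ on each line.
- $\mathbf Bx$ has $x_i$ in copy block $i$ and $(\alpha_lx_i)_l$ in line $i$.
- $\mathbf Cu=(x_1,\dots,x_T,\tilde x_2,\dots,\tilde x_T)$, where $x_i$ is copy block $i$ of $u$ and $\tilde x_{i+1}=\sum_l\beta_lu_{i,l}$ is read from line $i$.

Then $\|\mathbf B\|\le43$ and $\|\mathbf C\|\le\sqrt2$. Also $\|\mathbf A^{-1}\|\le1$, because $\mathbf A-I$ is skew. Of these maps, only $\mathbf A$ depends on the random matrices. Let

$$\tilde G=\sum_{i=1}^Th_i,\qquad h_1=H(x_1)+D_1(x_1),\qquad h_i=H(x_i)+b(\tilde x_i-e_i)D_i(x_i)\quad(i\ge2).$$

By Lemma A.2, $\mathbf E=\mathbf C\mathbf A^{-1}\mathbf B$ maps $x$ to $(x,U_1x_1,\dots,U_{T-1}x_{T-1})$. Since $b$ is radial, $\tilde G(\mathbf Ex)=G(x)$.

Let $C_0\ge1$ be an absolute bound on the gradients and Hessians of the $h_i$, and put $\ell=120C_0^2$. Define

$$F(x,z,y)=\frac1\ell\tilde G(2\mathbf Cz)+\langle z-y,\ \mathbf A(z+y)-\mathbf Bx\rangle,$$

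$$f(\theta,\zeta,\xi)=\tau^2F\Big(\frac{\sqrt{\rho_0}\,\theta}\tau,\frac{\sqrt{\mu_\zeta}\,\zeta}\tau,\frac{\sqrt{\mu_\xi}\,\xi}\tau\Big),\qquad\tau=\frac{30\ell\varepsilon}{\sqrt{\rho_0}},\qquad T=\Big\lfloor\frac{\ell\Delta}{2\tau^2}\Big\rfloor.$$

The accuracy condition ensures $T\ge2$, and $T=\Theta(\kappa_{\min}L\Delta/\varepsilon^2)$.

**Assumptions A and B.** By skewness,
$$\langle z-y,\mathbf A(z+y)\rangle=\|z\|^2-\|y\|^2+2\langle z,(\mathbf A-I)y\rangle.$$
The first term of $F$ has Hessian norm at most $8C_0/\ell\le1$. Hence
$$F_{xx}=0,\quad I\preceq F_{zz}\preceq3I,\quad F_{yy}=-2I,\quad\|F_{zy}\|\le4k,\quad\|F_{x,(z,y)}\|\le61.$$
This gives Assumption B. Using (4) and $\sqrt{\mu_\zeta\mu_\xi}=L/K$, we get
$$\|\nabla^2f\|\le L/5+4L/15+61L/200<L.$$

**The value function.** Let $\Phi_F(x)=\min_z\max_yF$. At the inner saddle point, write $u=z+y$, $u'=z-y$ and $\eta=2\mathbf Cz=\mathbf C(u+u')$. The equations $\nabla_zF=\nabla_yF=0$ become
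$$\mathbf Au-\mathbf Bx=\mathbf A^\top u'=-\ell^{-1}\mathbf C^\top\nabla\tilde G(\eta).$$
Since $\nabla\Phi_F=\nabla_xF=-\mathbf B^\top u'$, it follows that

$$\eta=\mathbf Ex-\ell^{-1}\mathbf C(\mathbf A^{-1}+\mathbf A^{-\top})\mathbf C^\top\nabla\tilde G(\eta),\tag{5}$$

$$\ell\,\nabla\Phi_F(x)=\mathbf E^\top\nabla\tilde G(\eta),\qquad\Phi_F(x)=\tilde G(\eta)/\ell+\|u'\|^2.\tag{6}$$

The matrix $\mathbf C(\mathbf A^{-1}+\mathbf A^{-\top})\mathbf C^\top$ is block diagonal, with $d\times d$ blocks of norm at most $4$. By (5), each block of $\eta-\mathbf Ex$ has norm at most $4C_0/\ell$.

Block $i$ of $\mathbf E^\top\nabla\tilde G$ is $\nabla_{x_i}h_i+U_i^\top\nabla_{\tilde x_{i+1}}h_{i+1}$, with the second term absent for $i=T$. Comparing its values at $\eta$ and at $\mathbf Ex$ gives
$$\|\ell\nabla_{x_i}\Phi_F(x)-\nabla_{x_i}G(x)\|\le8\sqrt2\,C_0^2/\ell<1/10.$$
By Lemma A.1, with $x=\sqrt{\rho_0}\theta/\tau$,

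$$\|x_T-e_T\|>1/2\quad\Longrightarrow\quad\|\nabla\Phi(\theta)\|\ge\frac{\tau\sqrt{\rho_0}}{10\ell}=3\varepsilon.\tag{7}$$

**Assumption C.** Equation (6) gives $\Phi_F\ge-T/\ell$. Also $\Phi_F(0)\le\max_yF(0,0,y)\le T/\ell$. So the gap of $\Phi$ is at most $2\tau^2T/\ell\le\Delta$.

At the origin only $h_1$ has non-zero gradient, so $\|\nabla_{z,y}F(0)\|\le2/\ell$. By strong monotonicity, the inner saddle point of $F$ at $x=0$ has norm at most $2/\ell$. Thus $\mu_\zeta\|\zeta^\circ\|^2+\mu_\xi\|\xi^\circ\|^2\le4\tau^2/\ell^2\le\Delta$.

**Counting queries.** Suppose an algorithm makes $N<J$ queries. The player of Lemma A.3 simulates it, using one round per query.

Before round $t$, the player knows $p_0,\dots,p_{t-1}$. It spends one product to obtain $p_t$. It uses two products per matrix and direction to compute $\mathbf Az$ and $\mathbf Ay$. These determine the value and gradient of the quadratic part of $F$. It evaluates $\tilde G$ with $b(\tilde x_i-e_i)$ replaced by zero for every $i$ with $(i-1)k\ge t$. All other $e_i$ are known.

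The simulated answer is correct unless $\|\tilde x_i-e_i\|\le1/2$ for one of these $i$, where $\tilde x_i$ is read from $2\mathbf Cz$. In that event, $e_i$ has projection at least $1/2$ on the span of $\tilde x_i$, which is $\mathcal F_{t-1}$-measurable. By Lemma A.3 and Markov's inequality, this has probability at most $4J\delta$. Since $N<J$, the same bound applies to the event $\|x_T-e_T\|\le1/2$ at the simulated output.

There are at most $JT$ such events. Choose $d$ so large that $4J^2T\delta\le1/2$. With probability at least $1/2$, the simulation agrees with the true run and (7) applies to its output. Hence $N^*_{\rm E}\ge J=\Omega(\kappa_{\min}KL\Delta/\varepsilon^2)$. ∎

### B.2 Proof of Theorem 3.2

Let $T\ge16$ and $d=nT^2$. Draw each $e_i$ uniformly from the standard basis of $\mathbb R^d$, and draw an owner $o_i$ uniformly from $\{1,\dots,n\}$, all independently. Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define

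$$\chi_i=\chi(b_i+\dots+b_T),\qquad A_i=b_{i-1}D_i,\qquad G_j=G+\sum_{i=1}^T\big(n\mathbf 1\{o_i=j\}-1\big)\chi_iA_i.$$

The average of the $G_j$ is $G$.

**Lemma B.1.** There is an absolute constant $C_1$ with $\|\nabla^2G\|\le C_1$ and
$$\mathbb E_j\|\nabla(G_j-G)(x)\|^2\le C_1^2n,$$
$$\mathbb E_j\|\nabla(G_j-G)(x)-\nabla(G_j-G)(x')\|^2\le C_1^2n\|x-x'\|^2.$$
After at most $nT/8$ queries to the $G_j$, any output $\hat x$ has $\|\nabla G(\hat x)\|\ge1/5$ with probability at least $1/2$.

*Proof.* We first show that $\sum_is_i\chi_iA_i$ has gradient and Hessian of norm $O(1)$ whenever $|s_i|\le1$.

Fix $x$, and let $I=\{i:b_i+\dots+b_T<1\}$. Terms outside $I$ vanish together with their first two derivatives. If $I$ is non-empty, then $I=\{i_0,\dots,T\}$ and $\sum_{i\ge i_0-1}b_i\le2$.

Since $b$ is non-negative with bounded Hessian, $\|\nabla b\|=O(\sqrt b)$. For a unit direction $h=(h_1,\dots,h_T)$, this gives $|\partial_hb_i|=O(\sqrt{b_i}\|h_i\|)$. Also $|\partial_h^2b_i|=O(\|h_i\|^2)$. By Cauchy–Schwarz,
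$$\sum_{i\ge i_0-1}\big(b_i+|\partial_hb_i|+|\partial_h^2b_i|\big)=O(1).$$
So for $i\in I$, the function $\chi_i$ and its first two directional derivatives are $O(1)$. Since $D_i$ and its first two derivatives are bounded, we also have $\sum_{i\in I}(|A_i|+|\partial_hA_i|+|\partial_h^2A_i|)=O(1)$. The product rule proves the claim.

Put $M_j=\sum_{i:o_i=j}\chi_iA_i$. Then $G_j-G$ is $nM_j$ minus its average over $j$. With independent uniform signs $s_j$,
$$\mathbb E_j\|\nabla(G_j-G)\|^2\le n\sum_j\|\nabla M_j\|^2=n\,\mathbb E_s\Big\|\nabla\sum_js_jM_j\Big\|^2=O(n).$$
The same computation applies to gradient differences.

For the query bound, consider an ideal oracle with a counter $r$, initially zero. It answers $(j,x)$ using $G_j$ with $b_i$ replaced by zero for all $i>r$. It then increases $r$ by one if $j=o_{r+1}$.

In this modified function, $A_i$ vanishes for $i>r+1$, and the coefficient of $A_{r+1}$ is $n\mathbf 1\{o_{r+1}=j\}$. So the answer depends only on $(e_i,o_i)_{i\le r}$, on this indicator, and on $e_{r+1}$ if the indicator equals one.

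Given the past of the ideal run, each $e_i$ with $i>r$ is therefore uniform. A ball of radius $1/2$ contains at most one basis vector. Hence the probability that some query or the output has $\|x_i-e_i\|\le1/2$ for an $i$ above the current counter is at most $(nT/8+1)T/d\le1/4$. Outside this event, the ideal and true runs agree.

Extend the ideal run beyond its budget by cycling through the indices. When the counter reaches $r<T$, the owner $o_{r+1}$ is still uniform. So the next increase takes more than $n/2$ queries with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $T/4$ increases take this long with probability at least $1-e^{-T/8}\ge3/4$. In that case $r<T$ after $nT/8$ queries.

Thus $\|\hat x_T-e_T\|>1/2$ with probability at least $1/2$, and Lemma A.1 applies. ∎

**Lifting to three blocks.** Set
$$\lambda=\frac{\lambda_n}{2C_1},\qquad\tau=\frac{4500\,\varepsilon}{\lambda K},\qquad T=\Big\lfloor\frac\Delta{4\lambda\tau^2}\Big\rfloor,\qquad\mathcal G_j(u)=\lambda\tau^2G_j(u/\tau).$$
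The accuracy condition ensures $T\ge16$, and $T=\Theta(\lambda_nK^2\Delta/\varepsilon^2)$. The average $\mathcal G$ is $\mu$-smooth, and $\mathcal G(0)-\inf\mathcal G\le\Delta/2$. Consequently $\|\nabla\mathcal G(0)\|^2\le\mu\Delta$.

Let $u$ denote an inner block, $\zeta$ or $\xi$, whose curvature parameter equals $\mu$. Define

$$f_j(\theta,\zeta,\xi)=\mathcal G_j(u)+\|\sqrt{\mu_\zeta}\,\zeta-\sqrt{\rho_0}\,\theta\|^2-\|\sqrt{\mu_\xi}\,\xi-\sqrt{\rho_0}\,\theta\|^2.$$

The two terms $\rho_0\|\theta\|^2$ cancel. This is where the third block is used, since it permits $\rho_0\gg L$.

Assumption B holds because $\mathcal G$ is $\mu$-smooth. By (4), $\|\nabla^2f\|\le L/5+2\sqrt2L/200\le L/4$. By Lemma B.1, the variance is at most $C_1^2n\lambda^2\tau^2=O(n\varepsilon^2/K^2)$. The squared constant in (3) is at most $L^2/16+C_1^2n\lambda^2\le\bar L^2$.

Put $a=\sqrt{\rho_0/\mu}=K/200$. The other inner block sets its own square to zero, so
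$$\Phi(\theta)=\min_u\{\mathcal G(u)+\mu\|u-a\theta\|^2\}\quad\text{or}\quad\Phi(\theta)=\max_u\{\mathcal G(u)-\mu\|u-a\theta\|^2\}.$$
In either case $\inf\Phi\ge\inf\mathcal G$ and $\Phi(0)\le\mathcal G(0)+\|\nabla\mathcal G(0)\|^2/(2\mu)$. The optimizer at $\theta=0$ has $\mu\|u^*\|^2\le\|\nabla\mathcal G(0)\|^2/\mu$. These bounds give Assumption C.

For general $\theta$, optimality gives $\nabla\Phi(\theta)=a\nabla\mathcal G(u^*)$ and $2\mu\|u^*-a\theta\|=\|\nabla\mathcal G(u^*)\|$. Hence $\|\nabla\mathcal G(a\theta)\|\le\frac32\|\nabla\mathcal G(u^*)\|$, and
$$\|\nabla\Phi(\theta)\|\ge\tfrac23a\lambda\tau\,\|\nabla G(a\theta/\tau)\|=15\varepsilon\,\|\nabla G(a\theta/\tau)\|.$$
One query to $G_j$ simulates one query to $f_j$. Lemma B.1 therefore gives the lower bound $nT/8$. ∎

## C Missing Details for Algorithm 1

Here $Z$ and $\Xi$ may be closed convex sets containing the origin, except in case (E). Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_W$, and note that $W\succeq\mu I$. The operator of the subproblem is

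$$\mathcal T_c(v)=\big(\omega\nabla_\theta f+\rho(\theta-c),\ \nabla_\zeta f,\ -\nabla_\xi f\big).$$

It is $2\kappa_{\max}$-Lipschitz from $\|\cdot\|_W$ to $\|\cdot\|_*$. By strong monotonicity, the inner saddle point of $f$ is $\kappa_{\max}$-Lipschitz in $\theta$. Danskin's formula then shows that $\nabla\Phi$ is $2L\kappa_{\max}$-Lipschitz.

### C.1 The outer loop

**Lemma C.1.** We have $\langle\mathcal T_c(v)-\mathcal T_c(v'),v-v'\rangle\ge\frac12\|v-v'\|_W^2$, and $f^c$ has a unique saddle point $v(c)$. Let $\theta(c)$ be its policy block and let $\Psi(c)=f^c(v(c))$. Then:

1. $\|v(c)-v(c')\|_W\le2\sqrt\rho\,\|c-c'\|$.
2. $\nabla\Psi(c)=\omega\rho(c-\theta(c))=\nabla\Phi(\theta(c))$, and $\nabla\Psi$ is $3\rho$-Lipschitz.
3. $\Psi(0)-\inf\Psi\le2\Delta$ and $\|v(0)\|_W^2\le9\Delta$.

*Proof.* Suppose $\omega=1$ and fix $\xi$. Consider the gradient of $f+\frac\rho4\|\theta\|^2-\frac{\mu_\zeta}4\|\zeta\|^2$ in $(\theta,\zeta)$. The inner product of its increment with a displacement $(\delta_\theta,\delta_\zeta)$ is at least
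$$(\rho/2-L)\|\delta_\theta\|^2-2L\|\delta_\theta\|\|\delta_\zeta\|+\tfrac{\mu_\zeta}2\|\delta_\zeta\|^2\ge(3L\kappa_\zeta-L-2L\kappa_\zeta)\|\delta_\theta\|^2\ge0.$$
So this function is jointly convex in $(\theta,\zeta)$. For $\omega=-1$, apply the same argument to $-f$ with the inner blocks exchanged.

This proves strong monotonicity and the existence of a unique $v(c)$. It also shows that $\omega\Phi+\frac\rho4\|\theta\|^2$ is convex.

By strong monotonicity, adding a constant vector $\delta$ to $\mathcal T_c$ moves the solution of its variational inequality by at most $2\|\delta\|_*$ in $W$-norm. This gives claim 1. The function $\omega\Psi(c)=\min_\theta\{\omega\Phi(\theta)+\frac\rho2\|\theta-c\|^2\}$ is a Moreau envelope. Its gradient formula and claim 1 give claim 2.

If $\omega=1$, then $\inf\Phi\le\Psi\le\Phi$. If $\omega=-1$, then $\Psi\ge\Phi$, and concavity of $\Phi-\frac\rho4\|\theta\|^2$ gives
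$$\Phi(\theta)-\tfrac\rho2\|\theta\|^2\le2\Phi(0)-\Phi(-\theta)\le\Phi(0)+\Delta.$$
In both cases $|\Psi(0)-\Phi(0)|\le\Delta$ and $\Psi(0)-\inf\Psi\le2\Delta$.

Finally, let $v^\circ=(0,\zeta^\circ,\xi^\circ)$, and let $\xi'$ be the last block of $v(0)$. For $\omega=1$, strong concavity followed by joint strong convexity gives
$$\Phi(0)\ge f(0,\zeta^\circ,\xi')+\tfrac{\mu_\xi}2\|\xi'-\xi^\circ\|^2\ge\Psi(0)+\tfrac14\|v(0)-v^\circ\|_W^2.$$
For $\omega=-1$, the symmetric argument exchanges $\Phi(0)$ and $\Psi(0)$. So $\|v(0)-v^\circ\|_W\le2\sqrt\Delta$, and Assumption C completes claim 3. ∎

**Lemma C.2.** With an admissible inner solver, Algorithm 1 returns an $\varepsilon$-stationary point. Step 3 needs to reduce the mean squared error by a factor of at most $\kappa_{\max}^2$.

*Proof.* We have $\|g_t-\nabla\Psi(c_t)\|^2\le\rho\|v_t-v(c_t)\|_W^2$. The descent inequality for $\Psi$ with step $1/(6\rho)$ gives
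$$\|\nabla\Psi(c_t)\|^2+\tfrac12\|g_t\|^2\le12\rho\big(\Psi(c_t)-\Psi(c_{t+1})\big)+\rho\|v_t-v(c_t)\|_W^2.$$
Summing,

$$\sum_t\mathbb E\big[\|\nabla\Psi(c_t)\|^2+\tfrac12\|g_t\|^2\big]\le24\rho\Delta+\rho\mathcal E.\tag{8}$$

For $t\ge1$, Lemma C.1 gives $\|v_{t-1}-v(c_t)\|_W\le\|v_{t-1}-v(c_{t-1})\|_W+\|g_{t-1}\|/(3\sqrt\rho)$. Hence
$$\mathcal R\le9\Delta+2\mathcal E+\tfrac29(48\Delta+2\mathcal E)\le20\Delta+\tfrac52\mathcal E.$$
Admissibility now yields $\mathcal E\le4\Delta$. By (8) and the choice of $T$,
$$\mathbb E\|\nabla\Phi(\theta(c_{\hat t}))\|^2\le28\rho\Delta/T\le\varepsilon^2/4.$$
Step 3 ensures $\mathbb E\|\hat\theta-\theta(c_{\hat t})\|\le\varepsilon/(4L\kappa_{\max})$. This adds at most $\varepsilon/2$ to the expected gradient norm.

Step 3 starts from mean squared error at most $4\Delta/T\le\varepsilon^2/(28\rho)$, which is at most $\kappa_{\max}^2$ times its target. ∎

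### C.2 Inner solvers and proof of Theorem 4.2

**Lemma C.3.** Let $\tilde{\mathcal T}$ be $\mathcal T_c$ plus a constant vector, with solution $\tilde v$, and let $\Lambda\ge2\kappa_{\max}$. Suppose $\hat{\mathcal T}(v)$ is unbiased for $\tilde{\mathcal T}(v)$, with variance in $\|\cdot\|_*$ at most $V+\Lambda^2\|v-\tilde v\|_W^2$. Put $i_0=\lceil16\Lambda^2\rceil$ and iterate
$$v^{i+1}=\mathrm{Proj}\Big(v^i-\frac4{i+i_0}W^{-1}\hat{\mathcal T}(v^i)\Big).$$
Then $a_i=\mathbb E\|v^i-\tilde v\|_W^2$ satisfies $a_N\le i_0^2a_0/N^2+16V/N$.

*Proof.* The blockwise projection is non-expansive in $W$-norm, and $\tilde v$ is a fixed point of the noiseless step. For $\eta=4/(i+i_0)\le1/(4\Lambda^2)$,
$$a_{i+1}\le(1-\eta+2\Lambda^2\eta^2)a_i+\eta^2V\le(1-\eta/2)a_i+\eta^2V.$$
With $m=i+i_0$, this gives $m(m-1)a_{i+1}\le(m-1)(m-2)a_i+16V$. Sum over $i<N$. ∎

Throughout the rest of the proof, $T=O(\kappa_{\min}L\Delta/\varepsilon^2)$ and $\rho/\mu=6K^2$.

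**Case (E).** We use the following result of Wang and Li [13]. Consider an unconstrained $L'$-smooth function that is $m_1$-strongly convex and $m_2$-strongly concave, and let $K'=L'/\sqrt{m_1m_2}\ge2$. The distance to its saddle point can be reduced by a factor $q\ge2$ with $O(K'\log^3K'\cdot\log(qK'))$ gradient queries.

In the variables $(\sqrt{\kappa_{\min}}\theta,\zeta,\xi)$, the function $f^c$ is $7L$-smooth. By the proof of Lemma C.1, its two moduli are at least $\mu_\zeta/2$ and $\mu_\xi/2$. So we may take $K'=14K$. Up to scaling, the Euclidean norm in these variables and the $W$-norm agree within a factor $\sqrt{6\kappa_{\max}}$.

Thus $O(K\log^4(2\kappa_{\max}))$ queries reduce the squared $W$-distance by a factor $10\kappa_{\max}^2$. This suffices for each iteration and for Step 3.

**Case (V).** Use one uniformly sampled gradient per step. Apply Lemma C.3 with $\Lambda=2\kappa_{\max}$, $V=\sigma^2/\mu$ and $N=\lceil4i_0+16\sigma^2T/(\mu\Delta)\rceil$. Then $\mathcal E\le\mathcal R/16+\Delta$. The loop costs
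$$TN=O\big(\kappa_{\max}^2T+\kappa_{\min}K^2L\Delta\sigma^2\varepsilon^{-4}\big).$$
By the same lemma, Step 3 costs $O(\kappa_{\max}^3(1+\sigma^2/\varepsilon^2))$.

**Cases (M) and (F).** Put $\bar\kappa=\bar L/\mu$. Let $B=\lceil18T\sigma^2/(\mu\Delta)\rceil$ in (M), and $B=n$ in (F). Set $q=\lceil\sqrt B/\bar\kappa\rceil$ and $B'=\lceil720q\bar\kappa^2\rceil$.

We maintain an estimate $h_t$ of $\nabla f(v_{t-1})$, with error $\delta_t=h_t-\nabla f(v_{t-1})$.

- If $q$ divides $t$, then $h_t$ is an average of $B$ fresh sampled gradients in (M), and the exact gradient in (F).
- Otherwise, $h_t$ is $h_{t-1}$ plus an average of $B'$ fresh differences $\nabla f_j(v_{t-1})-\nabla f_j(v_{t-2})$.

Within a period the error increments are martingale differences, and each affects at most $q$ iterations. Moreover, $\sum_t\mathbb E\|v_t-v_{t-1}\|^2\le2(\mathcal E+\mathcal R)/\mu$. Therefore

$$\frac9\mu\sum_t\mathbb E\|\delta_t\|^2\le\frac\Delta2+\frac{18q\bar\kappa^2}{B'}(\mathcal E+\mathcal R)\le\frac\Delta2+\frac{\mathcal E+\mathcal R}{40}.\tag{9}$$

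In iteration $t$, estimate $\nabla f(v)$ by $h_t+\nabla f_j(v)-\nabla f_j(v_{t-1})$ with a fresh uniform $j$. Condition on the past and on $h_t$. The resulting operator estimate is unbiased for $\mathcal T_{c_t}$ plus a constant of dual norm at most $\|\delta_t\|/\sqrt\mu$. Its solution $\tilde v$ therefore satisfies $\|\tilde v-v(c_t)\|_W^2\le4\|\delta_t\|^2/\mu$.

The variance is at most $\bar\kappa^2\|v-v_{t-1}\|_W^2$. So Lemma C.3 applies with $\Lambda=2\bar\kappa$ and $V=\Lambda^2a_0$. After $N=100i_0$ steps we have $a_N\le a_0/90$. Two applications of $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ then give
$$\mathbb E\|v_t-v(c_t)\|_W^2\le\tfrac1{20}\mathbb E\|v_{t-1}-v(c_t)\|_W^2+\tfrac9\mu\mathbb E\|\delta_t\|^2.$$
Summing and using (9), we obtain $39\mathcal E\le3\mathcal R+20\Delta$. The solver is admissible.

The loop costs
$$O\big((T/q+1)B+TB'+T\bar\kappa^2\big)=O\big(T\bar\kappa\sqrt B+T\bar\kappa^2+B\big),\qquad T\bar\kappa=O(K^2\bar L\Delta/\varepsilon^2).$$

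In (M), $B=O(1+K^2\sigma^2/\varepsilon^2)$, and Step 3 is performed as in (V). In (F), $B=n\ge\bar\kappa^2$. There Step 3 repeats the inner solver $O(\log(2\kappa_{\max}))$ times, each time with the exact gradient at its starting point. Each repetition costs $O(n)$ queries and divides the mean squared error by at least $90$. This proves Theorem 4.2. ∎

## D Realizing the Hard Instances as Objective (1)

*Proof of Proposition 3.3.* Each $f_j$ in Appendix B is a smooth function of one inner block plus a quadratic polynomial. So $-f_j$ is a finite sum of products $\varphi_1(\theta)\varphi_2(\zeta)\varphi_3(\xi)$ of smooth functions. Pad with zero terms so that every $-f_j$ has $m$ products. Rescale the factors so that $|\varphi_1|,|\varphi_2|\le1/2$ on the given balls.

The MDP has actions $+$ and $-$, zero rewards, and an absorbing state $s_\infty$. For each product, add two states $s$ and $s'$. Action $+$ at $s$ leads to $s'$, and every other transition leads to $s_\infty$. The initial distribution is uniform over the states $s$.

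Batch $j$ contains the tuples $(s,+,0,s')$ and $(s,-,0,s_\infty)$ for each of its $m$ products. Define

$$\pi_\theta(\pm\mid s')=\frac{1\pm\varphi_1(\theta)}2,\qquad Q_\xi(s',\pm)=\pm\frac{2m}\gamma\varphi_3(\xi),$$

$$w_\zeta(s,+)=\varphi_2(\zeta),\qquad w_\zeta(s,-)=\sqrt{1-\varphi_2(\zeta)^2}.$$

Elsewhere, $w_\zeta$ and $Q_\xi$ are zero and $\pi_\theta$ is uniform. On the balls, $w_\zeta$, $Q_\xi$ and $\log\pi_\theta$ are bounded and have bounded first and second derivatives.

The initial-state term and the $Q$-regularizer in (1) vanish. The $w$-regularizer equals $-\lambda_w/4$ on each batch. Since $Q_\xi(s',\pi_\theta)=2m\varphi_1\varphi_3/\gamma$, the remaining term averages over the $2m$ tuples of batch $j$ to $\sum\varphi_1\varphi_2\varphi_3=-f_j$. ∎
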